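# Fair Queries in Monotone $k$-submodular Maximization: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Basu and Pavan gave a $1/3$-approximation for monotone $k$-submodular maximization when the number of elements of each type must lie between a lower and an upper bound. Their algorithms return a fair solution, but they evaluate unfair ones along the way. We show that this cannot be avoided. Suppose that $n$ elements are to be divided equally among $k$ types, and that only fair solutions may be evaluated. Then the best ratio achievable with polynomially many evaluations is
$$(1+o(1))\left(\frac1k+\frac{2}{\ln (nk)}\right),$$
uniformly for $2\le k\le n$. So there is no constant-factor approximation, and for fixed $k$ a random fair solution is asymptotically optimal. A swap algorithm achieves $1/(\ln B+5)$ for arbitrary bounds and budget $B$, which is asymptotically optimal in the worst case. Finally, when there are many large quotas and each must be filled to at least a fraction $\tau$, the optimal ratio is $\frac{1+\tau}{2(1-\ln(1-\tau))}$.

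## 1 Introduction

Many selection problems ask both which elements to choose and what role to give each of them. A campaign assigns one of $k$ topics to each seed user, and a monitoring system assigns one of $k$ kinds of sensor to each location. When the utility has diminishing returns, such problems are modeled by $k$-submodular functions [10, 13].

**Hardness.** Without constraints, the optimal ratio for monotone functions in the value oracle model is $\frac{k}{2k-1}$. The algorithm is due to Iwata, Tanigawa and Yoshida [6], and the matching bound to Chen [2]. Ohsaka and Yoshida [10] obtained $1/2$ under a total size constraint and $1/3$ under an upper bound for each type. Their greedy algorithms evaluate only solutions that satisfy the constraints.

**Fairness of the evaluations.** Zhu, Basu and Pavan [15] added a lower bound for each type and kept the ratio $1/3$. Their algorithms, Fair-Greedy and Fair-Threshold, build a solution from the empty one. They therefore evaluate solutions in which some types are underrepresented.

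This is harmless when the objective is computed from a model. It matters when the value of a solution is learned by deploying it, as in a field trial or under bandit feedback [9]. A rule that binds the final decision then binds every trial as well. This raises a question: *can the guarantee of [15] be strengthened so that every evaluated solution is fair, and if not, how much is lost?*

### 1.1 Our Contributions

We first prove a lower bound for equal quotas, where every type receives exactly $n/k$ elements. No algorithm with $\exp(n^{o(1)})$ fair queries has a ratio above $(1+o(1))(1/k+2/\ln(nk))$ (Theorem 1). The lower bounds on the types cause this loss. Removing them leaves the optimum unchanged, and Fair-Greedy then achieves $1/3$ with feasible queries.

Next, we show that a deterministic swap algorithm achieves $1/(\ln B+5)$ with fair queries on every instance (Theorem 2). By Theorem 1 with $k=n=B$, its leading constant is optimal.

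We then give a randomized algorithm that matches Theorem 1 for every $k$ (Theorem 3).

Lastly, we show that the loss persists when the quotas are ranges. If each type must receive between $\tau n/k$ and $n/k$ elements, and both $k$ and $n/(k\log n)$ are large, the optimal ratio is
$$\rho(\tau)=\frac{1+\tau}{2\left(1+\ln\frac1{1-\tau}\right)}$$
(Theorem 4). This is below $1/2$ for every $\tau>0$, and below $1/3$ for $\tau\ge0.83$.

### 1.2 Related Work

The closest work is by Pedramfar and Aggarwal [11]. They show that for monotone submodular functions under a matroid constraint, allowing queries only at bases lowers the optimal ratio from $1-1/e$ to $1/2$. There the restriction costs a constant factor, whereas for $k$-submodular functions we find an unbounded loss. The only earlier guarantee we know of that carries over to fair queries is the $1/k$ of a random assignment, analyzed by Ward and Živný [13]. For ordinary submodular functions, fairness by lower and upper bounds was studied by El Halabi et al. [3].

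Our lower bounds use the hidden-partition method of Feige, Mirrokni and Vondrák [4]. As in [2, 6], the hard function depends on the numbers of correctly and incorrectly labeled elements. Those constructions hide the partition from all queries, and their bounds are above $1/2$. Ours hides it only from fair queries, and uses marginal gains that decay like a harmonic sum.

Our algorithms use the comparison with mixtures of the current and optimal solutions from [6, 10, 13], and its multilinear version due to Wang and Zhou [12]. The potential in Section 6 follows the non-oblivious local search of Filmus and Ward [5] and its continuous form [14], with different weights.

**Organization.** Section 2 defines the problem and collects standard tools. Section 3 proves the lower bound, and Sections 4 and 5 give the matching algorithms. Section 6 treats fairness ranges.

## 2 Preliminaries

Let $V$ be a set of $n$ elements. A *solution* is a map $\mathbf s:V\to\{0,1,\dots,k\}$, where the label $0$ means unselected. Its elements of type $i$ form $\mathrm{supp}_i(\mathbf s)$, and its selected elements form $\mathrm{supp}(\mathbf s)$. We write $\mathbf s\preceq\mathbf t$ if $\mathbf t$ agrees with $\mathbf s$ on $\mathrm{supp}(\mathbf s)$.

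The restriction $\mathbf s_A$ agrees with $\mathbf s$ on $A$ and is $0$ elsewhere, and $\mathbf s_e=\mathbf s_{\{e\}}$. The solution $\mathbf s\sqcap\mathbf t$ is the restriction of $\mathbf s$ to the elements where it agrees with $\mathbf t$. For solutions with disjoint supports, $f(\mathbf t\mid\mathbf s)=f(\mathbf s+\mathbf t)-f(\mathbf s)$.

**Definition 1.** A function $f$ with $f(\mathbf 0)=0$ is *monotone $k$-submodular* if $f(\mathbf t\mid\mathbf s)\ge f(\mathbf t\mid\mathbf s')\ge0$ whenever $\mathbf s\preceq\mathbf s'$ and $\mathbf t$ selects a single element, which lies outside $\mathrm{supp}(\mathbf s')$.

By telescoping, the same inequalities hold for every $\mathbf t$ whose support avoids $\mathrm{supp}(\mathbf s')$. For monotone functions, this definition is equivalent to the usual lattice definition [13].

**Definition 2** ([15]). Given a budget $B$ and bounds $\ell_i\le u_i$, a solution is *fair* if $|\mathrm{supp}(\mathbf s)|\le B$ and $\ell_i\le|\mathrm{supp}_i(\mathbf s)|\le u_i$ for all $i\in[k]$.

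**Problem 1.** Find a fair solution that maximizes $f$, using an oracle that returns $f(\mathbf s)$ only when $\mathbf s$ is fair.

We assume that a fair solution exists and denote the optimal value by $\mathrm{OPT}$. Ratios of randomized algorithms are in expectation. An instance has *equal quotas* if $B=n=kq$ and $\ell_i=u_i=q$ for all $i$. Asymptotic notation refers to $n\to\infty$.

We need three standard tools.

**Observation 1.** If a random set $A$ contains each element of $\mathrm{supp}(\mathbf s)$ with probability at least $p$, then $\mathbb E f(\mathbf s_A)\ge p f(\mathbf s)$.

*Proof.* Order $V$. By Definition 1, $f(\mathbf s_A)\ge\sum_{e\in A}f(\mathbf s_e\mid\mathbf s_{\{e':e'<e\}})$. These marginals are nonnegative, and over all of $V$ they sum to $f(\mathbf s)$. ∎

**Lemma 1** (Chatterjee [1, Proposition 1.1]). Let $a_{ej}\in[0,1]$, let $\pi$ be a uniformly random permutation, and let $y=\sum_e a_{e\pi(e)}$. For $w>0$,
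$$\Pr\big[|y-\mathbb Ey|\ge w\big]\le2\exp\left(-\frac{w^2}{4\,\mathbb Ey+2w}\right).$$

Suppose that $\mathbf o$ is uniform among the solutions with exactly $q=n/k$ elements of each type. Then the lemma applies to the number of elements on which $\mathbf o$ agrees with a fixed solution $\mathbf s$. This number has mean $|\mathrm{supp}(\mathbf s)|/k$.

**Lemma 2** (Frank–Wolfe; see [7]). Let $P\subseteq[0,1]^d$ be a polytope. Let $\Psi$ be a polynomial whose value and first and second partial derivatives lie in $[-K,K]$ on $P$. Suppose that we can sample unbiased estimates, lying in $[-K,K]$, of each first partial derivative. For $\zeta\in(0,1)$, we can use $\mathrm{poly}(d/\zeta)$ samples, without knowing $K$, to list $\mathrm{poly}(d/\zeta)$ points of $P$. With probability at least $1-\zeta$, some listed $X$ satisfies
$$\langle\nabla\Psi(X),X'-X\rangle\le\zeta K\qquad\text{for all }X'\in P.$$

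*Proof.* At the current point, estimate each partial derivative within $\zeta K/(8d)$. By Hoeffding's inequality, polynomially many samples make all estimates this accurate with the required probability. Move a fraction $\beta=\zeta/(2d^2)$ of the way to a maximizer over $P$ of the estimated linear function.

If the current point violates the conclusion, then $\Psi$ increases by at least $\frac34\beta\zeta K-\frac12\beta^2d^2K=\zeta^2K/(4d^2)$. This cannot happen more than $8d^2/\zeta^2$ times in a row. ∎

## 3 A Lower Bound for Equal Quotas

**Theorem 1.** Let $k\ge2$ and $n=kq$, and suppose that
$$R=\frac{\sqrt{nk}}{64\ln(2n(Q+1))}>1.$$
For every randomized algorithm making at most $Q$ fair queries, there is an equal-quota instance on which its ratio is at most
$$\frac1k+\frac1{\ln R}+\frac1n.$$

For $Q=\exp(n^{o(1)})$, the bound is $(1+o(1))(1/k+2/\ln(nk))$. It remains $1/k+O(1/\log n)$ for $Q$ as large as $\exp((nk)^{0.49})$.

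### 3.1 Construction of $f_{\mathbf o}$

Fix a hidden fair solution $\mathbf o$. Call a selected element of $\mathbf s$ *correct* if it has the same type as in $\mathbf o$, and *incorrect* otherwise. Let $x$ count the incorrect elements and $y$ the correct ones.

Take integers $a\ge0$ and $b\ge1$ such that $b<N:=n-a$. Write $z^+=\max\{z,0\}$, and define
$$\gamma(x)=\sum_{j=b}^{N-1-x}\frac1j,$$
$$f_{\mathbf o}(\mathbf s)=h(x,y)=\min\{x,N-b\}+\gamma(0)\min\{y,a\}+\gamma(x)\,(y-a)^+.$$
The sum is empty, and $\gamma(x)=0$, when $x\ge N-b$.

Each incorrect element lowers the worth $\gamma$ of a correct element by as much as monotonicity permits. As $x$ grows, there is room for fewer correct elements, so the permitted decrease grows. This gives the harmonic sum.

### 3.2 Properties of $f_{\mathbf o}$

**Lemma 3.** The function $f_{\mathbf o}$ is monotone $k$-submodular, and $f_{\mathbf o}(\mathbf o)=n\gamma(0)$. Every fair solution with $a\le y\le a+b$ has the same value $v_0=N-b+a\gamma(0)$.

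*Proof.* Clearly $h(0,0)=0$. Extending a solution cannot decrease $x$ or $y$. It therefore suffices to show that on $x+y\le n-1$, both marginals of $h$ are nonnegative and nonincreasing in each variable.

A correct element has marginal $\gamma(0)$ if $y<a$, and $\gamma(x)$ otherwise. This has the required properties because $\gamma$ is nonnegative and nonincreasing. An incorrect element has marginal
$$h(x+1,y)-h(x,y)=\begin{cases}1-\dfrac{(y-a)^+}{N-1-x}&\text{if }x<N-b,\\[2mm]0&\text{otherwise.}\end{cases}$$
The first expression is nonnegative because $y-a\le N-1-x$, and it is nonincreasing in both variables. Hence so is the whole marginal.

Substitution gives $h(0,n)=n\gamma(0)$. A fair solution has $x=n-y$. So $y\le a+b$ implies $x\ge N-b$ and $\gamma(x)=0$. If also $y\ge a$, the value is $v_0$. ∎

### 3.3 Proof of Theorem 1

Set
$$\lambda=8\ln(2n(Q+1)),\qquad w=\lceil\lambda\sqrt q\,\rceil,\qquad a=(q-w)^+,\qquad b=2w.$$
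Then $N\ge n/2$ and $b\le4\lambda\sqrt q$, so $N/b\ge R>1$. It follows that $\gamma(0)\ge\ln(N/b)\ge\ln R$.

Choose $\mathbf o$ uniformly among the fair solutions. For a fixed fair solution, $y$ has mean $q$, and $|y-q|<w$ implies $a\le y\le a+b$. Also,
$$\frac{w^2}{4q+2w}\ge\min\left\{\frac{w^2}{8q},\frac w4\right\}\ge\frac\lambda8.$$
By Lemmas 1 and 3, the fixed solution has value $v_0$ except with probability at most $2\exp(-\lambda/8)=1/(n(Q+1))$.

Fix the random bits of the algorithm, and answer every query with $v_0$. These are the answers of the valid objective $v_0|\mathrm{supp}(\mathbf s)|/n$. The queries and output of this run are at most $Q+1$ fair solutions that do not depend on $\mathbf o$. With probability at least $1-1/n$, all of them have value $v_0$ under $f_{\mathbf o}$. In that event the run on $f_{\mathbf o}$ is identical, and its ratio is at most
$$\frac{v_0}{n\gamma(0)}\le\frac an+\frac1{\gamma(0)}\le\frac1k+\frac1{\ln R}.$$
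Otherwise its ratio is at most $1$. Averaging over the random bits and then fixing a worst $\mathbf o$ proves the theorem. ∎

**Remark 1.** For submodular functions over two matroids, local search improves the greedy ratio from $1/3$ to $1/2-\epsilon$ [8]. The construction rules out the same approach to improving [15], even with unrestricted queries. Take $k=n$ and $a=0$. Every solution with $y\le b$ has value at most $h(n-y,y)=n-b$. A fair solution with $y=0$ thus cannot be improved by changing $b$ elements, although the optimum is larger by a factor of at least $\ln(n/b)$.

## 4 A Fair Swap Algorithm

We now show that the loss is never more than logarithmic, whatever the bounds $\ell_i$ and $u_i$.

**Algorithm 1: Fair-Swap**

1. Start from any fair solution $\mathbf s$.
2. Repeat $2B$ times: replace $\mathbf s$ by a best fair solution that differs from it on at most two elements.
3. Return $\mathbf s$.

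**Theorem 2.** Fair-Swap makes $O(k^2n^2B)$ fair queries and returns a solution of value at least $\mathrm{OPT}/(\ln B+5)$.

The query bound is immediate. The ratio rests on the following inequality, which we use again in Section 5.

**Lemma 4.** Let $\mathbf s$ and $\mathbf o$ be solutions that agree outside a set $U$ of size $m$. Let $1\le r<m$, let $Y$ be a uniform $r$-subset of $U$, and put
$$\Lambda=\frac m{m-r}\sum_{j=r}^{m-1}\frac1j>1.$$
Then
$$f(\mathbf o)\le\frac mr\,\mathbb E f(\mathbf o_Y\mid\mathbf s_{V\setminus Y})+\Lambda f(\mathbf s)-(\Lambda-1)f(\mathbf s\sqcap\mathbf o).$$

*Proof.* Suppose first that $\mathbf s\sqcap\mathbf o=\mathbf 0$, so both solutions are supported in $U$. For a uniform $j$-subset $A$ of $U$ and a uniform $z\in A$, define
$$\psi_j=\frac1j\,\mathbb Ef(\mathbf o_A\mid\mathbf s_{V\setminus A}),\qquad d_j=\mathbb Ef(\mathbf s_z\mid\mathbf s_{V\setminus A}).$$
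Then $m\psi_m=f(\mathbf o)$ and $\sum_{j=1}^m d_j=f(\mathbf s)$. Diminishing returns gives $0\le d_1\le\dots\le d_m$.

Let $j\ge2$ and $A'=A\setminus\{z\}$. By monotonicity,
$$f(\mathbf o_{A'}\mid\mathbf s_{V\setminus A'})\ge f(\mathbf o_{A'}\mid\mathbf s_{V\setminus A})-f(\mathbf s_z\mid\mathbf s_{V\setminus A}).$$
Apply Observation 1 to $f(\,\cdot\mid\mathbf s_{V\setminus A})$. The average over $z$ of the first term on the right is at least $\frac{j-1}jf(\mathbf o_A\mid\mathbf s_{V\setminus A})$. Hence $\psi_{j-1}\ge\psi_j-d_j/(j-1)$. Summing and using Chebyshev's sum inequality,
$$\psi_m\le\psi_r+\sum_{j=r+1}^m\frac{d_j}{j-1}\le\psi_r+\frac{f(\mathbf s)}{m-r}\sum_{j=r}^{m-1}\frac1j.$$
Multiplying by $m$ proves this case.

In general, let $\mathbf c=\mathbf s\sqcap\mathbf o$. Apply the first case to the solutions $\mathbf s-\mathbf c$ and $\mathbf o-\mathbf c$ and the function $\mathbf t\mapsto f(\mathbf t_{V\setminus\mathrm{supp}(\mathbf c)}\mid\mathbf c)$. Their values are $f(\mathbf s)-f(\mathbf c)$ and $f(\mathbf o)-f(\mathbf c)$. The marginal inside the expectation becomes
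$$f(\mathbf o_Y+\mathbf s_{V\setminus Y})-f(\mathbf c_Y+\mathbf s_{V\setminus Y})\le f(\mathbf o_Y\mid\mathbf s_{V\setminus Y}).$$
Rearranging gives the claim. ∎

The function of Section 3 attains equality in Lemma 4 when $a=0$, $b=r$, and all $n$ elements of $\mathbf s$ are incorrect.

### 4.1 Proof of Theorem 2

Let $\mathbf o$ be optimal and let $\mathbf s$ be the current solution. Let $U$ be the set on which they differ, so $m=|U|\le2B$. We may assume $m\ge1$. Lemma 4 with $r=1$ gives
$$f(\mathbf o)\le\sum_{e\in U}f(\mathbf o_e\mid\mathbf s_{V\setminus\{e\}})+(2+\ln 2B)f(\mathbf s).\tag{1}$$
For $m=1$, this follows directly from monotonicity.

Regard $0$ as one more label, which must be used at least $n-B$ times. Fairness is then a range constraint on each label. Build a permutation $\pi$ of $U$ as follows. For each label $i$, map as many elements of $U$ with $\mathbf o(e)=i$ as possible to distinct elements of $U$ with $\mathbf s(e')=i$. Complete $\pi$ arbitrarily.

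Obtain $\mathbf s^e$ from $\mathbf s$ by giving $e$ the label $\mathbf o(e)$ and, if $\pi(e)\ne e$, giving $\pi(e)$ the label $\mathbf s(e)$. This adds one use of $\mathbf o(e)$ and removes one use of $\mathbf s(\pi(e))$. If these labels coincide, no count changes. Otherwise, by the choice of $\pi$, both counts move toward their values in $\mathbf o$. Thus $\mathbf s^e$ is fair.

By Definition 1,
$$f(\mathbf s^e)\ge f(\mathbf s_{V\setminus\{e,\pi(e)\}})+f(\mathbf o_e\mid\mathbf s_{V\setminus\{e\}}).$$
Each element belongs to at most two of the sets $\{e,\pi(e)\}$. By Observation 1, the first terms on the right sum to at least $(m-2)f(\mathbf s)$. With (1) and $C=4+\ln2B$, we obtain
$$\sum_{e\in U}\big(f(\mathbf s^e)-f(\mathbf s)\big)\ge f(\mathbf o)-Cf(\mathbf s).$$

While the gap $f(\mathbf o)-Cf(\mathbf s)$ is positive, each iteration multiplies it by at most $1-C/(2B)$. The gap never increases. After $2B$ iterations,
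$$f(\mathbf s)\ge\frac{1-\exp(-C)}{C}\,f(\mathbf o)\ge\frac{f(\mathbf o)}{\ln B+5}.\qquad∎$$

**Remark 2.** Suppose that $f$ is the restriction of a monotone submodular set function on $V\times[k]$. Then (1) holds with coefficient $1$ on $f(\mathbf s)$, and $O(B\log\frac1\epsilon)$ iterations give $1/3-\epsilon$. The influence and entropy objectives of [15] have this extra property, so they escape the logarithmic loss.

## 5 An Optimal Algorithm for Equal Quotas

Fair-Swap matches Theorem 1 when $k=n^{1-o(1)}$. For smaller $k$, we search over distributions that are close to uniform. A sample from such a distribution has on the order of $q$ or more correct elements. Correcting nearly $\sqrt q$ further elements changes its law very little. This lets us apply Lemma 4 with $r\approx\sqrt q$, which replaces $\ln n$ by $\ln(n/\sqrt q)=\frac12\ln(nk)$.

To make the samples fair, we set aside a reserve $Z\subseteq V$ and put $U=V\setminus Z$. Let $\mathbf t\in[k]^U$. If $\mathbf t$ uses no type more than $q$ times, let $\bar{\mathbf t}$ be a uniformly random fair extension of it, and set $g(\mathbf t)=\mathbb Ef(\bar{\mathbf t})$. Otherwise set $g(\mathbf t)=0$.

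Let $\epsilon=1/\lceil\ln^{1/4}n\rceil$, and define
$$P=\Big\{X\in\mathbb R^{U\times[k]}:\ X_{ei}\ge\tfrac{1-\epsilon}k,\ \ \sum_iX_{ei}=1,\ \ \sum_eX_{ei}\le(1-\epsilon)q\Big\}.$$
Write $\mathbf t\sim X$ if each $e\in U$ independently receives type $i$ with probability $X_{ei}$. Let
$$G(X)=\sum_{\mathbf t}g(\mathbf t)\prod_eX_{e,\mathbf t(e)}=\mathbb E_{\mathbf t\sim X}\,g(\mathbf t).$$
Let $\mathbf t^{e\to i}$ be $\mathbf t$ with the type of $e$ changed to $i$. On $P$ we have $\partial G/\partial X_{ei}=\mathbb Eg(\mathbf t^{e\to i})$, so at most one fair query gives an unbiased estimate of this derivative.

**Algorithm 2: Fair-Smooth**

1. If $k<\epsilon^{-3}$, return a uniformly random fair solution. Otherwise, if $q<\ln^4n$, return the output of Fair-Swap.
2. Put each element in $Z$ independently with probability $2\epsilon$. If $P$ is empty, return any fair solution.
3. Apply Lemma 2 to $G$ on $P$ with $\zeta=1/n$.
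4. For each listed $X$, draw $n^3$ samples $\mathbf t\sim X$ and query $\bar{\mathbf t}$ whenever it exists. Return the best solution queried, or any fair solution if there is none.

**Theorem 3.** On equal-quota instances, Fair-Smooth makes polynomially many fair queries and has ratio at least
$$(1-o(1))\left(\frac1k+\frac2{\ln(nk)}\right),$$
uniformly for $2\le k\le n$.

### 5.1 Properties of the Reserve

Call $\mathbf t\in[k]^U$ *good* if it uses each type at most $(1-\epsilon/2)q$ times. For a good labeling, the reserve can absorb a small relabeling at little cost.

**Lemma 5.** Let $\mathbf t$ be good. Let $\mathbf v$ be a random solution, independent of $\bar{\mathbf t}$, whose support $Y\subseteq U$ has size at most $\epsilon q/2$. Suppose that $\Pr[e\in Y]\le p$ for all $e$, and that $\mathbb E|\mathrm{supp}_i(\mathbf v)|\le pq$ for all $i$. Then
$$\mathbb Eg(\mathbf v+\mathbf t_{U\setminus Y})\ge\left(1-\frac{2p}\epsilon\right)g(\mathbf t)+\mathbb Ef(\mathbf v\mid\bar{\mathbf t}_{V\setminus Y}).$$

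*Proof.* Under $\bar{\mathbf t}$, the reserve has at least $\epsilon q/2$ elements of each type. For each $i$, choose uniformly $|\mathrm{supp}_i(\mathbf v)|$ reserve elements of type $i$. Let $A$ be the set of all chosen elements. Relabel $Y$ according to $\mathbf v$, and give the old labels of $Y$ to $A$ in a random order.

The result is a fair extension of $\mathbf v+\mathbf t_{U\setminus Y}$. Given $\mathbf v$, its law is invariant under permutations of $Z$, so it is a uniform fair extension. By Definition 1, its value is at least
$$f(\bar{\mathbf t}_{V\setminus(Y\cup A)})+f(\mathbf v\mid\bar{\mathbf t}_{V\setminus Y}).$$
Given $\bar{\mathbf t}$, each element lies in $Y\cup A$ with probability at most $2p/\epsilon$. Observation 1 now bounds the first term. ∎

### 5.2 Proof of Theorem 3

Scale $f$ so that an optimal solution $\mathbf o$ has value $1$, and put $\alpha=1/k+2/\ln(nk)$.

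If $k<\epsilon^{-3}$, then $\alpha=(1+o(1))/k$, and a random fair solution achieves $1/k$ by Observation 1. If $q<\ln^4n$, then $\alpha=(1+o(1))/\ln n$, and Theorem 2 applies. Assume from now on that neither case holds. In particular, $\alpha=O(\epsilon^3)$.

With probability $1-o(1)$, the set $U$ has the following three properties:

- its size $m$ is at least $n/2$;
- $\mathbf o_U$ uses each type at most $(1-\epsilon)q$ times;
- $f(\mathbf o_U)\ge1-\sqrt\epsilon$.

The first two follow from Chernoff bounds. The third follows from Observation 1 and Markov's inequality applied to $1-f(\mathbf o_U)$. Fix such a $U$. Let $J$ be the matrix with all entries $1/k$, and let $O$ be the indicator matrix of $\mathbf o_U$. Both have column sums at most $(1-\epsilon)q$, so $(1-\epsilon)J+\epsilon O\in P$.

Lemma 2 applies with $K=1$. Condition on its success, let $X$ be the point it guarantees, and put $\Phi=G(X)$. By Hoeffding's inequality, Step 4 returns value at least $\Phi-1/n$ with probability $1-o(1)$. It remains to show that $\Phi\ge(1-o(1))\alpha$. We may assume $\Phi\le\alpha$, so that $\Phi/\epsilon^2=o(1)$.

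Below, $\mathbf t\sim X$. By a Chernoff bound, $\mathbf t$ is good with probability $1-n^{-\omega(1)}$.

**Step 1: single corrections gain little.** For a row-stochastic matrix $X'$, define
$$D_{X'}(\mathbf t)=\sum_{e,i}X'_{ei}\big(g(\mathbf t^{e\to i})-g(\mathbf t)\big).$$
Then $|D_{X'}|\le n$ and $\mathbb ED_{X'}(\mathbf t)=\langle\nabla G(X),X'-X\rangle$.

For $X'\in\{J,O\}$, apply Lemma 5 with $p=1/m$ to a uniform element $e\in U$ that receives type $i$ with probability $X'_{ei}$. This gives
$$D_{X'}(\mathbf t)\ge-\frac2\epsilon\,g(\mathbf t)\qquad\text{for good }\mathbf t.\tag{2}$$
The choice of $X$ gives $(1-\epsilon)\,\mathbb ED_J(\mathbf t)+\epsilon\,\mathbb ED_O(\mathbf t)\le1/n$. By (2) for $J$, we get $\mathbb ED_O(\mathbf t)\le2\Phi/\epsilon^2+o(1)$. By (2) for $O$, the negative part of $D_O(\mathbf t)$ has mean at most $2\Phi/\epsilon+o(1)$. Therefore
$$\mathbb E\big[D_O(\mathbf t)^+\big]=o(1).\tag{3}$$

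**Step 2: many corrections gain little.** Let $r=\lfloor\sqrt q/\ln n\rfloor$. For $j\le r$, obtain $\mathbf t^j$ from $\mathbf t$ by relabeling a uniform $j$-subset of $U$ according to $\mathbf o$. For $\mathbf v\in[k]^U$, put
$$w_e(\mathbf v)=\frac{\mathbb 1[\mathbf v(e)=\mathbf o(e)]}{X_{e,\mathbf o(e)}},\qquad W(\mathbf v)=\frac1m\sum_{e\in U}w_e(\mathbf v).$$
By Maclaurin's inequality,
$$\frac{\Pr[\mathbf t^j=\mathbf v]}{\Pr[\mathbf t=\mathbf v]}=\binom mj^{-1}\sum_{|A|=j}\ \prod_{e\in A}w_e(\mathbf v)\le W(\mathbf v)^j.\tag{4}$$

The variable $W(\mathbf t)$ has mean $1$ and is a sum of independent terms in $[0,4/q]$. By a Chernoff bound, it exceeds $1+1/(2r)$ with probability at most $\exp(-q/(48r^2))=n^{-\omega(1)}$. Relabeling adds at most $4r/q\le1/(2r)$ to it. So $W(\mathbf t^j)\le1+1/r$ except with probability $n^{-\omega(1)}$.

Wherever $W\le1+1/r$, the ratio (4) is at most $3$. By (3), uniformly in $j\le r$,
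$$\mathbb ED_O(\mathbf t^j)\le3\,\mathbb E\big[D_O(\mathbf t)^+\big]+n^{-\omega(1)}=o(1).$$
Elements that are already relabeled contribute nothing to $D_O(\mathbf t^j)$. Hence $\mathbb Eg(\mathbf t^{j+1})-\mathbb Eg(\mathbf t^j)=\mathbb ED_O(\mathbf t^j)/(m-j)$. Summing over $j<r$,
$$\mathbb Eg(\mathbf t^r)\le\Phi+o(r/m).$$

Now let $Y$ be a uniform $r$-subset of $U$. Lemma 5 with $\mathbf v=\mathbf o_Y$ and $p=r/m$ yields
$$\frac mr\,\mathbb E\big[f(\mathbf o_Y\mid\bar{\mathbf t}_{V\setminus Y})\,\mathbb 1[\mathbf t\text{ good}]\big]\le\frac{2\Phi}\epsilon+o(1)=o(1).\tag{5}$$

**Step 3: comparison with the optimum.** For good $\mathbf t$, apply Lemma 4 to $\bar{\mathbf t}$ and $\mathbf o_U+\bar{\mathbf t}_Z$. By monotonicity,
$$f(\mathbf o_U)\le\frac mr\,\mathbb E_Yf(\mathbf o_Y\mid\bar{\mathbf t}_{V\setminus Y})+\Lambda f(\bar{\mathbf t})-(\Lambda-1)f(\mathbf t\sqcap\mathbf o),$$
where $\Lambda=(1+o(1))\ln(m/r)=(\frac12+o(1))\ln(nk)$.

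Every entry of $X$ is at least $(1-\epsilon)/k$. Observation 1 therefore gives $\mathbb Ef(\mathbf t\sqcap\mathbf o)\ge(1-o(1))/k$. Taking expectations over the good labelings and using (5),
$$\Lambda\Phi\ge1-o(1)+(\Lambda-1)\,\frac{1-o(1)}k.$$
Dividing by $\Lambda$ gives $\Phi\ge(1-o(1))\alpha$. ∎

## 6 Fairness Ranges

We now allow each type to fall short of its quota by a fixed fraction.

**Theorem 4.** Fix $\tau\in(0,1)$. Consider instances with $B=n=kq$, $\ell_i=\lceil\tau q\rceil$ and $u_i=q$.

(a) If $k,q\to\infty$, every algorithm with $\exp(o(n/\log n))$ fair queries has worst-case ratio at most $\rho(\tau)+o(1)$.

(b) If $q=\omega(\log n)$, every fixed ratio below $\rho(\tau)$ is achievable for large $n$ with polynomially many fair queries.

### 6.1 Proof of Theorem 4(a)

Let $L=k\lceil\tau q\rceil=(\tau+o(1))n$ and $b=2q+\lceil n/\ln n\rceil=o(n)$. Choose $\mathbf o$ uniformly among the solutions with $q$ elements of each type, and define $x$ and $y$ as in Section 3. This time, put
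$$d(j)=\min\left\{1,\frac{n-j}{n-L}\right\},\qquad\gamma(x)=\sum_{j=x}^{L-b-1}\frac1{n-j},\qquad\eta=\frac b{n-L},$$
$$h(x,y)=\sum_{j=0}^{x-1}d(j)+\sum_{j=0}^{y-1}d\big(x+\min\{j,b\}\big)+y\gamma(x)+\eta\min\{x,L-b\}.$$

A correct element has marginal $d(x+\min\{y,b\})+\gamma(x)$. Since $d$ is constant up to $L$ and linear afterwards, an incorrect element has marginal
$$h(x+1,y)-h(x,y)=\begin{cases}1+\eta-\dfrac y{n-x}&\text{if }x<L-b,\\[2mm]d(x+y)&\text{otherwise.}\end{cases}$$
All these expressions are nonnegative and nonincreasing in both variables on $x+y\le n-1$. The marginal also does not increase from the first case to the second, because for $x<L-b$,
$$1+\eta-\frac y{n-x}\ge1+\frac{b-y}{n-L}\ge d(L-b+y).$$
Thus $h$ defines a monotone $k$-submodular function. Its value at $\mathbf o$ is
$$n(1+\gamma(0))=n\left(1+\ln\tfrac1{1-\tau}+o(1)\right).$$

A fair solution has $x+y\ge L$. If also $y\le b$, then $x\ge L-b$, and its value is
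$$\sum_{j=0}^{x+y-1}d(j)+\eta(L-b)\le n\left(\frac{1+\tau}2+o(1)\right).$$
This value depends only on the size of the solution. By Lemma 1, a fixed solution has $y>b$ with probability at most $2\exp(-n/(6\ln n))$. The argument of Section 3.3, with these size-dependent answers in place of $v_0$, completes the proof. ∎

### 6.2 Proof of Theorem 4(b)

Scale so that $\mathrm{OPT}=1$. Fix a small $\epsilon>0$ and put $\sigma=\tau+2\epsilon<1$. Let $P$ be the polytope of nonnegative $V\times[k]$ matrices with row sums $1$ and column sums $q$. By monotonicity, some optimal solution has its indicator matrix $O$ in $P$.

For a nonnegative matrix $X$ with row sums at most $1$, draw a solution as follows. Independently, give each $e$ type $i$ with probability $(1-\epsilon)X_{ei}$, and otherwise leave it unselected. Let $F(X)$ be the expected value of this solution.

Every single element–type pair extends to a fair solution, so all marginal gains lie in $[0,1]$. By Definition 1, the first partial derivatives of $F$ lie in $[0,1]$ and the second ones in $[-1,0]$. In particular, $F$ is concave along nonnegative directions. Observation 1 gives $F(O)\ge1-\epsilon$.

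**The algorithm.** Put $\kappa=1/(2\rho(\sigma))$. Let $\mu$ be the probability measure with density $\kappa$ on $(\sigma,1)$ and an atom of mass $1-\kappa(1-\sigma)$ at $\sigma$. This mass is nonnegative because $z(1+\ln\frac1z)\le1$ on $(0,1]$. Apply Lemma 2, with $K=n/\sigma$ and $\zeta=n^{-2}$, to
$$\Psi(X)=\int\frac{F(\theta X)}\theta\,d\mu(\theta).$$
For each listed $X$, draw $n^5$ samples from the distribution defining $F(X)$, and return the best sample.

A partial derivative of $\Psi$ is estimated by drawing $\theta\sim\mu$, drawing a sample for $F(\theta X)$, and evaluating it under two labels of one element. The expected count of each type in any sample lies in $[(\tau+\epsilon)q,(1-\epsilon)q]$. Since $q=\omega(\log n)$, all intended queries are fair with probability $1-n^{-\omega(1)}$. If one is unfair, the algorithm stops before making it and returns any fair solution.

**The analysis.** Let $X$ be the point guaranteed by Lemma 2. By Hoeffding's inequality, the output has value at least $F(X)-o(1)$ with probability $1-o(1)$. Put $\varphi(\theta)=F(\theta X)$. The guarantee of Lemma 2 in the direction $O-X$ reads
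$$\int\langle\nabla F(\theta X),O\rangle\,d\mu(\theta)\le\int\varphi'\,d\mu+o(1).\tag{6}$$

For $\theta<1$, let $X_\theta=\theta X+(1-\theta)O$ and $A(\theta)=F(X_\theta)-\varphi(\theta)$. Concavity in the direction $O$ gives
$$\langle\nabla F(X_\theta),O\rangle\le\frac{A(\theta)}{1-\theta}\le\langle\nabla F(\theta X),O\rangle.$$
The left inequality and $\nabla F\ge0$ imply $A'\ge-A/(1-\theta)-\varphi'$. Equivalently, $(A/(1-\theta))'\ge-\varphi'/(1-\theta)$. Integrating and using the right inequality, we obtain a continuous form of Lemma 4:
$$F(O)\le\langle\nabla F(\theta X),O\rangle+\int_0^\theta\frac{\varphi'(z)}{1-z}\,dz.$$

Average this over $\mu$ and apply (6). The result is $F(O)\le\int\varphi'\,d\nu+o(1)$. Here $\nu$ has density $1/(1-z)$ on $[0,\sigma)$, the same atom as $\mu$ at $\sigma$, and density $2\kappa$ on $(\sigma,1)$.

By the choice of $\kappa$,
$$\nu([0,\sigma])=\ln\tfrac1{1-\sigma}+1-\kappa(1-\sigma)=2\kappa\sigma.$$
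Hence $\nu([0,z])=2\kappa z$ for $z\ge\sigma$. For $z<\sigma$, convexity of $\ln\frac1{1-z}$ gives $\nu([0,z])\le2\kappa z$. Since $\varphi'$ is nonnegative and nonincreasing, it follows that $\int\varphi'\,d\nu\le2\kappa\varphi(1)$. Therefore
$$F(X)\ge(1-\epsilon)\rho(\tau+2\epsilon)-o(1).$$
Taking $\epsilon$ small enough proves the claim. ∎

## 7 Conclusion

The constant ratio of Zhu, Basu and Pavan depends on evaluating solutions that the fairness constraint forbids. With fair queries alone, the optimal ratio is asymptotically $1/k+2/\ln(nk)$ for equal quotas and $1/\ln B$ in the worst case. For many large proportional ranges, it is $\rho(\tau)$.

Our hard instances have lower bounds that cover a constant fraction of the ground set or more. They do not decide where the optimal ratio with unrestricted queries lies between $1/3$ and $1/2$.
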